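# The Price of Enforcing Several Privacy Policies in Differentially Private SQL

Claude

*Autonomous unpublished manuscript*

## Abstract

DP4SQL lets a curator attach several privacy policies to one entity relation, and it satisfies them all by adding the largest noise that any of them needs. This noise grows with a declared frequency bound $m$, and truncation has been proposed as a way to lower it. We determine how much any mechanism can gain on counting queries. We require pure $\epsilon$-differential privacy on all databases, but accuracy only on *$d$-typical* ones, where each foreign key references every key at most $d$ times and every non-entity key at least once.

We give a four-table schema, two policies and a count for which truncation has error $O(d^2/\epsilon)$ under either policy, however large $m$ is. Under both policies, the optimal error is $\Theta(m^{1-2\epsilon/\ln d}/\epsilon)$, for fixed $d\ge2$ and $\epsilon$ at most a fixed fraction of $\frac12\ln d$. DP4SQL's error on this query can therefore be improved by a factor $\Theta(m^{2\epsilon/\ln d})$ and no more.

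We then classify single-table counts of a protected bit, for every acyclic schema rooted at one entity relation and every finite family of policies. For large fixed $d$, $\epsilon\le1$, databases of at most $n\gg1/\epsilon$ records, and $m\ge n$, the optimal error is of order $1/\epsilon$, $n^{1-\Theta(\epsilon/\ln d)}$, or $n$. The least and greatest fixed points of one monotone operator decide the case in polynomial time. The middle case never occurs for a single policy.

## 1 Introduction

Differential privacy (DP) [8] limits how well an observer can distinguish neighboring databases. In a relational database, the choice of neighbors is a policy decision. DP4SQL, by Cascio, Tong, Kifer, Ding and Zhang [5], lets the curator make that decision by labeling each relation. When an entity is scrubbed, its records in the relation are deleted, partly rewritten, or left alone. The curator may write several policies for the same entities, for instance to protect different kinds of data separately. The system bounds the global sensitivity under each policy and uses the largest resulting noise.

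These bounds come from declared maximum frequencies, which can far exceed the frequencies in the data. Cascio et al. name truncation as a direction for improving utility. Truncation works very well for deletion policies [7, 11], so a natural plan is to truncate for each policy and again pay only for the most demanding one.

No mechanism can deliver this. Our running example is a payment service whose accounts exchange transfers and messages. One policy protects a customer's transfers, and another protects a customer's messages. Each allows flagged accounts to be counted with error independent of the declared bound $m$. Together they force error of order $m^{0.93}$ at $\epsilon=0.1$, even if accuracy is needed only on 20-typical databases.

Our contributions are as follows.

- **A tight lower bound.** For the running example with fixed $d$, the optimal error on $d$-typical databases is $\Theta(m^{1-2\epsilon/\ln d}/\epsilon)$ when $\epsilon$ is at most a fixed fraction of $\frac12\ln d$. For $\epsilon>\frac12\ln d$ it is bounded independently of $m$ (Theorem 7.2).
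- **A trichotomy.** For any family of policies on one entity relation, single-table counts fall into three error classes, given $\epsilon\le1$, large fixed $d$, and declared bounds at least the database size. A polynomial-time test on the labels finds the class (Theorem 5.2).
- **No test on small subfamilies suffices.** For every $k\ge2$ there are $k$ policies that together fall in the middle class, while every proper subfamily falls in the cheapest (Corollary 5.4).

The main tool is a spreading process on records, which describes what a path of neighboring databases can change (Section 6).

## 2 Related Work

FLEX [10] bounds join sensitivity through maximum frequencies, and PrivateSQL [12] defines entity-level neighbors by cascading deletion. DP4SQL [5] is the closest work and supplies our model. It proves that its noise suffices, but gives no lower bound for general mechanisms. Our results are consistent with its largest-noise rule, which is valid for global sensitivities.

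Requiring privacy everywhere and accuracy only on bounded-degree inputs goes back to Blocki et al. [2] and Kasiviswanathan et al. [11]. R2T [7] uses the linear programs of [11] to obtain nearly instance-optimal error under deletion policies, including those with several private relations. DP-S4S [15] makes this approach scale. Proposition 7.1 adapts the same linear program. In the neighbor relations of these works a surviving record never changes owner, and such changes drive our lower bounds.

Blowfish [9] treats policies as neighbor graphs. Packing bounds [13], the inverse sensitivity mechanism [1, 14] and private extension [4] relate the geometry of such a graph to error; see also [3]. Lemmas 3.2 and 3.3 are versions of these known tools. What is new here is the geometry that a union of label policies generates. Our spreading process resembles bootstrap percolation [6], though we use no result about it.

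## 3 Notation and Background

A schema has $\ell$ relations with acyclic, non-null foreign keys and an entity relation $R^\star$. We assume it is *rooted*: every other relation transitively refers to $R^\star$. Relations that do not are never changed by a policy for $R^\star$. A record is identified by its relation and primary key, and fresh keys are always available.

We write $f:S\to R$ for a foreign key of $S$ into $R$. If $y.f=x$, then $y$ is an *$f$-child* of $x$. The *cone* ${\downarrow}x$ consists of $x$ and all records that transitively refer to it. Every database respects the *declared bound* $m\le\infty$: each record has at most $m$ $f$-children for each $f$. Non-key attributes have no frequency bound.

### 3.1 Policies and Neighbors

A policy $P$ labels each relation $\mathsf{DEL}$ or $\mathsf{REP}^{\mathcal A}$, where $\mathcal A$ is a set of *private* attributes that excludes the primary key. We treat $\mathsf{PUB}$ as $\mathsf{REP}^\emptyset$. As in [5], a foreign key from a $\mathsf{REP}$ relation into a $\mathsf{DEL}$ relation must be private. A relation, and each of its records, is

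- *$P$-deletable* if its label is $\mathsf{DEL}$;
- *$P$-movable* if its label is $\mathsf{REP}^{\mathcal A}$ and $\mathcal A$ contains a foreign key.

A *$P$-scrub* of an entity $e$ removes the $P$-deletable records of ${\downarrow}e$ and assigns arbitrary values to the private attributes of the rest of ${\downarrow}e$. The result must be a database.

Fix a family $\mathcal F$ of $k\ge1$ policies. Two databases are *neighbors* if one is a $P$-scrub of the other for some $P\in\mathcal F$. Distances between databases are taken in this graph. A step $D\to D'$ of a path is *forward* if $D'$ is the scrub of $D$, and *backward* otherwise. The step *touches* the records of ${\downarrow}e$, computed in the database being scrubbed. A mechanism is $\epsilon$-DP for every policy in $\mathcal F$ exactly when it is $\epsilon$-DP for this graph.

*Remark.* Read literally, Definition 5.1 of [5] also requires the entity and every touched record with $\mathcal A\neq\emptyset$ to change. That reading has fewer neighbors, so our upper bounds hold for it. Section 7 is identical under both readings. The general lower bounds hold under the literal reading if $R^\star$ is never $\mathsf{PUB}$ and each nonempty $\mathcal A$ contains a non-key attribute that the query ignores: vary that attribute at every touch.

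### 3.2 Optimal Error

Let `flag` be a non-key $\{0,1\}$ attribute of a relation $R$. We assume that some policy *protects* it, meaning that $R$ is deletable or `flag` is private. Our query $Q$ is `SELECT SUM(flag) FROM R`.

**Definition 3.1 (Optimal Error).** A database is *$d$-typical* if, for each $f:S\to R'$, every record of $R'$ has at most $d$ $f$-children, and at least one when $R'\ne R^\star$. It is *admissible* if it is $d$-typical and has at most $n\le\infty$ records. We define $\mathrm{err}$ as the infimum of all $\alpha\ge1$ for which some mechanism $\mathcal M$, $\epsilon$-DP on all databases, satisfies
$$\Pr[\,|\mathcal M(D)-Q(D)|\le\alpha\,]\ge 2/3\quad\text{for every admissible }D.$$

The "at least one" condition is a participation constraint, such as "every order has a line item". Our upper bounds use it, and it only strengthens our lower bounds. Mechanisms may know $d$, $m$ and $n$, and need not be efficient.

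**Lemma 3.2 (Packing).** Suppose admissible databases with answers $0,1,\dots,K$ all lie within distance $s$ of one database $E$. Then $\mathrm{err}\ge\frac29Ke^{-\epsilon s}$.

Let $\omega(t)$ be the supremum of $|Q(D)-Q(D')|$ over admissible $D,D'$ at distance at most $t$. Let $T$ be the geometric random variable with $\Pr[T\ge t]=e^{-\epsilon t/2}$ for $t=0,1,\dots$

**Lemma 3.3 (Inverse Sensitivity).** If $Q$ takes finitely many values on the admissible databases of each connected component, then $\mathrm{err}\le\max\{1,\,6\,\mathbb E\,\omega(T)\}$.

All proofs are in Appendix A.

## 4 Motivation

The payment service stores Customer(**cid**), Account(**aid**, cid, flag), Transfer(**tid**, src, dst) and Message(**mid**, src, dst). Both src and dst refer to accounts. We call transfers and messages the two *kinds* of *link*. The policies are:

| | Customer | Account | Transfer | Message |
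|---|---|---|---|---|
| $P_T$ | $\mathsf{DEL}$ | $\mathsf{REP}^{\{\text{cid,flag}\}}$ | $\mathsf{DEL}$ | $\mathsf{PUB}$ |
| $P_M$ | $\mathsf{DEL}$ | $\mathsf{REP}^{\{\text{cid,flag}\}}$ | $\mathsf{PUB}$ | $\mathsf{DEL}$ |

Here $\mathsf{PUB}$ means that this particular policy does not protect the relation. Both policies pass DP4SQL's label checks.

**One policy.** In a backward step, a new customer appears and takes over existing accounts. Under $P_T$ it can take only accounts without transfers, because the forward scrub would have deleted those transfers. Transfers therefore pin accounts in place. Scrubbing a customer unpins a few accounts, but taking them over unpins nothing further.

**Two policies.** Now the customer who collected the transfer-free accounts can be scrubbed under $P_M$. This deletes their messages and unpins up to $d$ times as many accounts for $P_M$. Another customer collects those and is scrubbed under $P_T$, and so on. About $2\log_dm$ steps reach $m$ accounts. The privacy loss along this path is the factor $e^{2\epsilon\log_dm}=m^{2\epsilon/\ln d}$ that appears in our bound.

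## 5 High-Level Classification of Policy Families

Whether such a cascade exists can be read from the labels. We reason about sets $W$ of pairs $(R,P)$. Informally, $(R,P)\in W$ says that records of $R$ can be unpinned for $P$.

A *$W$-witness* for $S_0$ is a policy $P$ and a path of foreign keys
$$S_0\xrightarrow{g_1}S_1\xrightarrow{g_2}\cdots\xrightarrow{g_j}S_j,\qquad j\ge0,$$
such that $S_j$ is $P$-movable and $(S_a,P)\in W$ for every $a$. It *avoids* $f$ if $j=0$ or $g_1\ne f$.

**Definition 5.1 (Classes).** Let $\Phi(W)$ be the set of pairs $(R,P)$ such that $R$ is not $P$-deletable and, for every $f:S\to R$, either $(S,P)\in W$ or $S$ has a $W$-witness avoiding $f$. This operator is monotone. Let $W_{\min}$ and $W_{\max}$ be its least and greatest fixed points. A relation is

- *stable* if it has no $W_{\max}$-witness;
- *cascading* if it has a $W_{\max}$-witness but no $W_{\min}$-witness;
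- *exposed* if it has a $W_{\min}$-witness.

Each fixed point is reached within $k\ell$ iterations, and finding a witness is a reachability problem. So the class is computable in polynomial time.

**Theorem 5.2 (Trichotomy).** For every rooted schema and family $\mathcal F$ there is a $d_0$, and for each $d\ge d_0$ a constant $c$, such that the following holds. Let $0<\epsilon\le1$, $c/\epsilon\le n<\infty$ and $m\ge n$.

1. If $R$ is stable, then $\mathrm{err}=\Theta(1/\epsilon)$.
2. If $R$ is cascading, then $\Omega\big(n^{1-8k\ell\epsilon/\ln d}\big)\le\mathrm{err}\le12\,n^{1-\epsilon/(28\ell\ln d)}$.
3. If $R$ is exposed, then $\mathrm{err}=\Theta(n)$.

The hidden constants depend only on the schema, $\mathcal F$ and $d$.

In the running example, (Account, $P_T$) belongs to a fixed point exactly when (Account, $P_M$) does. The greatest fixed point contains both and the least contains neither, so Account is cascading.

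**Corollary 5.3.** If all policies in $\mathcal F$ have the same deletable relations, then no relation is cascading. In particular, this holds for a single policy.

**Corollary 5.4.** For every $k\ge2$ there are a schema, a relation $R$ and $k$ policies such that $R$ is cascading for the whole family and stable for every nonempty proper subfamily.

## 6 Low-Level Analysis: The Capture Process

A path between admissible databases may pass through databases that are far from typical. We replace such paths with a monotone process on the starting database.

**Definition 6.1 (Capture).** Fix a database $D$ and a set $Z$ of its entities, and take all cones in $D$. Let $C_0=\bigcup_{z\in Z}{\downarrow}z$. A record $x$ is *$P$-clear at time $i$* if every $P$-deletable record of ${\downarrow}x$ lies in $C_i$. Obtain $C_{i+1}$ from $C_i$ by adding ${\downarrow}x$ for each $x$ that is $P$-movable and $P$-clear at time $i$, for some $P\in\mathcal F$. We write $C_i(Z)$ to show the dependence on $Z$.

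### 6.1 Paths and Capture

The next two lemmas translate paths into the process and back, with a constant-factor loss in length.

**Lemma 6.2 (Confinement).** If $D'$ is within distance $t$ of $D$, there is a $Z$ with $|Z|\le t$ such that every record of $D$ outside $C_t(Z)$ appears unchanged in $D'$.

A *block* consists of one record per relation, with all foreign keys pointing inside the block. Let $D^+$ be $D$ together with two new blocks. If $D$ is $d$-typical, so is $D^+$.

**Lemma 6.3 (Simulation).** Suppose $D^+$ has at most $m$ records. Then all databases obtained from $D^+$ by changing flags in $C_r(Z)\cap R$ lie within distance $k(|Z|+4r+2)$ of one database.

### 6.2 Capture and Fixed Points

The *record graph* of $D$ joins each record to its children. Let $\rho(x)$ be the distance from $x$ to $C_0$ in this undirected graph, possibly infinite.

**Lemma 6.4 (Locality).** Let $D$ be $d$-typical and let $y\in C_r\cap R$.

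1. If $R$ is stable, then $\rho(y)\le(k\ell+1)\ell$.
2. If $R$ is not exposed, then $\rho(y)\le2\ell r$.

Conversely, a witness can be unfolded into a database in which capture spreads.

**Lemma 6.5 (Unfolding).** There is an $N$, depending only on the schema and $\mathcal F$, with the following properties when $m=\infty$.

1. If $R$ is exposed, some $N\ell$-typical database with at most $N(k\ell+1)$ records has an $R$-record in $C_{k\ell+\ell+1}(\emptyset)$.
2. If $R$ is not stable, then for all integers $b\ge2$ and $r\ge1$, some $N\ell b^\ell$-typical database with at most $2Nb^r$ records has an entity $z$ with $|C_{r+\ell+1}(\{z\})\cap R|\ge b^r$.

## 7 Case Study

For the payment service we can find the exact exponent and compare it with DP4SQL. We ask two questions.

- **RQ1.** Does low error under each policy give low error under both?
- **RQ2.** By what factor can any mechanism improve on DP4SQL?

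### 7.1 Setup

Let $R$ be Account, let $2\le d\le m<\infty$, and let $n=\infty$. Rules F-Rep and S-Sum2 of [5] give sensitivity $m$ under each policy. DP4SQL therefore adds Laplace noise of scale $m/\epsilon$. We also consider the merged policy $P_{TM}$, which labels both link relations $\mathsf{DEL}$ and otherwise agrees with $P_T$.

### 7.2 Error Comparison

**Proposition 7.1 (One Policy).** For each of $P_T$, $P_M$ and $P_{TM}$ alone, there is a polynomial-time $\epsilon$-DP mechanism whose output on every $d$-typical $D$ is $Q(D)+\mathrm{Lap}(2d^2/\epsilon)$.

**Theorem 7.2 (Two Policies).** Let $\mathcal F=\{P_T,P_M\}$.

1. For every $\epsilon>0$, $\ \mathrm{err}\ge\frac29e^{-2-2\epsilon}\,m^{1-2\epsilon/\ln d}/\epsilon$.
2. Let $\theta<1$ and $\epsilon\le\frac\theta2\ln d$. Then $\mathrm{err}=\Theta\big(m^{1-2\epsilon/\ln d}/\epsilon\big)$, with constants depending only on $d$ and $\theta$.
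3. If $\epsilon>\frac12\ln d$, then $\mathrm{err}$ is bounded by a function of $d$ and $\epsilon$ alone.

### 7.3 Key Takeaways

**RQ1.** No. Fix $d$ and $\epsilon<\frac12\ln d$ and let $m$ grow. The error under each policy stays bounded, while the error under both grows polynomially. The merged policy remains cheap, so its guarantee does not imply the two separate guarantees.

**RQ2.** In the range of part 2, the best possible improvement is a factor $\Theta(m^{2\epsilon/\ln d})$. In particular, when $\epsilon=O(1/\log m)$, DP4SQL's static noise for this query is optimal up to a constant depending on $d$.

## 8 Conclusion and Future Work

The gains from truncation under separate policies can largely vanish when the policies are enforced together. A fixed-point test identifies when this happens for single-table counts. Keeping the same deletable relations in all policies rules out the cascading case.

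Our classification covers one entity relation and large $d$. Extending it to several entity relations, to small $d$, and to joins is open. It is also open whether an efficient mechanism attains the upper bound of Theorem 7.2.

## A Proofs

The *height* $\mathrm{ht}(R)\in\{1,\dots,\ell\}$ is the number of relations on a longest foreign-key path ending at $R$. A record has the height of its relation, so children have smaller height than their parents.

### A.1 Supporting Lemmas

**Proof of Lemma 3.2.** Let $\mathcal M$ have accuracy $\alpha\ge1$. By group privacy, $\Pr[|\mathcal M(E)-j|\le\alpha]\ge\frac23e^{-\epsilon s}$ for $j=0,\dots,K$. A real number is within $\alpha$ of at most $2\alpha+1\le3\alpha$ integers. Summing over $j$ gives $\frac23Ke^{-\epsilon s}\le3\alpha$. ∎

**Proof of Lemma 3.3.** Let $a=\max\{2/3,\,4\mathbb E\,\omega(T)\}$, which we may assume finite. For $y\in\mathbb Z$, let $\lambda(D,y)$ be the distance from $D$ to the nearest admissible database with answer in $[ya,(y+1)a)$.

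Output $(y+\frac12)a$ with probability proportional to $e^{-\epsilon\lambda(D,y)/2}$. On a component with no admissible database, output 0. The set of $y$ with finite score is finite and depends only on the component. Scores change by at most 1 between neighbors. So this exponential mechanism is $\epsilon$-DP.

Let $D$ be admissible, with answer in interval $y_0$. That interval has weight 1. Call $y$ *bad* if $|y-y_0|\ge2$. A bad $y$ with $\lambda(D,y)\le t$ satisfies $(|y-y_0|-1)a\le\omega(t)$, so there are at most $2\omega(t)/a$ of them. The total bad weight is
$$\sum_{y\text{ bad}}\Pr[T\ge\lambda(D,y)]\le 2\,\mathbb E\,\omega(T)/a\le1/2 .$$
Hence a bad $y$ is chosen with probability at most $1/3$. Otherwise the error is at most $3a/2$. ∎

**Proof of Lemma 6.2.** Let $D=D_0,\dots,D_t=D'$ be a path; shorter paths are covered because $C_i$ increases. Step $i$ scrubs $e_i$ under $P_i$ and touches a set $O_i$. Let $Z$ consist of those $e_i$ that are records of $D$.

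Let $K_i$ be the set of records of $D$ in $O_1\cup\dots\cup O_i$. A record of $D$ outside $K_i$ is present and unchanged in $D_0,\dots,D_i$. So it suffices to show $K_i\subseteq C_i$.

First, $K_i$ is closed under taking children in $D$. Let $x\in O_j$ and let $y$ be a child of $x$ in $D$. If $y\notin K_j$, then $y$ is a child of $x$ in both $D_{j-1}$ and $D_j$. This puts $y$ in $O_j$, a contradiction.

We now induct on $i$, starting from $K_0=\emptyset$. Let $y\in K_i\setminus K_{i-1}$. Walk up from $y$ in $D$, inside $K_i$, to a record $x$ with no parent in $K_i$. By closure, $x\notin K_{i-1}$. So $x\in O_i$, and $x$ has its original values in $D_{i-1}$.

*Case 1: $x$ is an entity.* Then $x=e_i\in Z$, and $y\in C_0$.

*Case 2: $x$ is not an entity.* In the database being scrubbed, $x$ has a parent in $O_i$. In $D_{i-1}$ it has none. So the step is backward and the scrub changes a foreign key of $x$. Thus $x$ is $P_i$-movable.

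Let $v$ be a $P_i$-deletable record in the cone of $x$ in $D$. By closure, $v\in K_i$. If $v\notin K_{i-1}$, then $v$ lies in $O_i$ and is present in the scrubbed database $D_{i-1}$, which is impossible. So $v\in K_{i-1}\subseteq C_{i-1}$. Hence $x$ is $P_i$-clear at time $i-1$, and $y\in C_i$. ∎

**Proof of Lemma 6.3.** Call the new blocks $H$ and $H'$, and let $h$ be the entity of $H$. A foreign key *dangles* if its target has just been deleted under $P$. Such a key is $P$-private by the label check.

*Trips.* Let $E$ be the current database, with both blocks intact. Let $G$ be a set of $P$-movable records outside $H\cup H'$ whose cones in $E$ contain no $P$-deletable record. Let $O$ be the cone of $h$ in $E$. Define two databases.

- $E'$ is the $P$-scrub of $h$ that redirects dangling keys to $H'$ and rewrites nothing else.
- $E''$ is obtained from $E$ by deleting the $P$-deletable records of $O\setminus H$, redirecting dangling keys to $H$, and redirecting one $P$-private foreign key of each record of $G$ to $H$.

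We claim that $E'$ is also a $P$-scrub of $h$ in $E''$. The cone of $h$ in $E''$ contains $G$ and the survivors of $O$. It is contained in the union of $O$ and the cones of $G$ in $E$. So its $P$-deletable records are exactly those of $H$, and removing them leaves the same records as in $E'$. Values differ only in $P$-private foreign keys of records in $O\cup G$. This proves the claim.

Call the two steps $E\to E'\to E''$ the *trip* $(P,G)$. A *sweep* makes the trip $(P,\emptyset)$ for every $P\in\mathcal F$.

*The path.* Start at $D^+$.

1. For each $z\in Z$ and each $P$, scrub $z$ under $P$ if it still exists. Redirect dangling keys to $H$ and rewrite nothing else. After all these scrubs, sweep.
2. For $i=0,\dots,r-1$, make the trip $(P,G)$ for each $P$, and then sweep. Here $G$ consists of the surviving records of $D$ that are $P$-movable and $P$-clear at time $i$.

This takes at most $k|Z|+2k+4kr$ steps. No database on the path has more records than $D^+$, so all respect $m$.

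*Invariants.* Ignoring midpoints of trips, the path only deletes records of $D$ and redirects their keys to $H$. This has three consequences.

- (a) The cone of a record of $D$ can only shrink.
- (b) A record in the cone of $h$ stays there until it is deleted.
- (c) If $y\in{\downarrow}x$ in $D$ and $y$ survives, then $y$ is currently in the cone of $x$ or of $h$. To see this, follow the original path up from $y$ until it reaches $x$ or meets a redirected key.

Call a record of $D$ *finished* if it has been deleted, or has been touched by a forward step of every policy. A finished record that is deletable under some policy has been deleted. By (b), a sweep finishes every record of $D$ in the cone of $h$.

After phase 1, all of $C_0$ is finished. Indeed, by (c), a record of ${\downarrow}z$ is deleted, passes to the cone of $h$, or is touched by $k$ scrubs of $z$.

Suppose $C_i$ is finished when round $i$ begins. By (a), the cones of the records in $G$ contain no $P$-deletable record, so the trips are legal. After these trips, each record that is $P$-movable and $P$-clear at time $i$ is deleted or lies in the cone of $h$. By (c), the same holds for its original cone. The sweep then finishes $C_{i+1}$.

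*Flags.* Each record of $C_r\cap R$ is therefore deleted, or touched by a forward step whose policy protects `flag`. Let the first such step set the flag to 0 if the record survives. The rest of the construction ignores flags. So the final database does not depend on the initial flags in $C_r\cap R$. ∎

**Proof of Lemma 6.4.** Call a non-entity record *$P$-ready at time $i$* if it lies outside $C_i$ and is $P$-clear at time $i$. Such a record is not $P$-deletable. Its *pair* consists of its relation and $P$. We use two observations.

(A) Let $y\in C_{i+1}\setminus C_i$. There is an upward path from $y$ to a $P$-movable record that is $P$-clear at time $i$, for some $P$. The path has at most $\ell-1$ edges and lies in $C_{i+1}$. Since $C_i$ is closed under children, every record on the path is $P$-ready at time $i$.

(B) Let $x$ be $P$-ready at time $i$, with $\rho(x)>1$. For each $f$ into its relation, typicality gives an $f$-child $y$, and $y\notin C_0$.

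- If $y\notin C_i$, then $y$ is $P$-ready at time $i$. Call $y$ a *support* of $x$.
- Otherwise (A) gives a path from $y$ whose records are ready, for one policy, at some time $i'<i$. Call these records supports of $x$. The path lies in $C_i$ and $x$ does not, so the path does not start with $f$.

All supports are within distance $\ell$ of $x$. If their pairs lie in $W$, then the pair of $x$ lies in $\Phi(W)$.

*Part 1.* Let $U$ be the set of all pairs. By (B) and induction on $q$, a ready record with $\rho>q\ell$ has its pair in $\Phi^q(U)$. Also $\Phi^{k\ell}(U)=W_{\max}$. So if $\rho(y)>(k\ell+1)\ell$, the path from (A) is a $W_{\max}$-witness for $R$.

*Part 2.* We claim that if $x$ is ready at time $i$ and $\rho(x)>2\ell i+\mathrm{ht}(x)$, then its pair lies in $W_{\min}$. Induct lexicographically on $(i,\mathrm{ht}(x))$.

A support of the first type has smaller height and $\rho>2\ell i+\mathrm{ht}(x)-1$. A support of the second type has time at most $i-1$ and $\rho>2\ell(i-1)+\ell$. The hypothesis applies to both, so (B) puts the pair of $x$ in $\Phi(W_{\min})=W_{\min}$.

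If $\rho(y)>2\ell r$, the path from (A) has time at most $r-1$ and $\rho>2\ell(r-1)+\ell$ throughout. It is then a $W_{\min}$-witness for $R$. ∎

**Proof of Lemma 6.5.** Let $(W_i)_{i\in\mathbb Z}$ be any sequence with $W_i\subseteq\Phi(W_{i-1})$. We build a database in stages $0,\dots,r$.

Stage $\sigma$ contains a block $B_\sigma$. Stage 0 contains nothing else, and $z$ is its entity. In stage $\sigma\ge1$, consider each $W_\sigma$-witness $\pi$, with policy $P$ and relations $S_0,\dots,S_j$. Create records $\pi_\sigma[a]=\mathrm{Grow}(S_a,P,\sigma)$ and set $\pi_\sigma[a-1].g_a=\pi_\sigma[a]$.

For $(R',P)\in W_i$, the procedure $\mathrm{Grow}(R',P,i)$ creates and returns a new record $x$ of $R'$ with *tag* $(P,i)$. For each $f:S\to R'$ it also creates an $f$-child $y$ of $x$:

1. If $(S,P)\in W_{i-1}$, let $y=\mathrm{Grow}(S,P,i-1)$.
2. Otherwise choose a $W_{i-1}$-witness $\pi$ for $S$ that avoids $f$, with policy $P'$, and let $y=\mathrm{Grow}(S,P',i-1)$. If $\pi$ has a first key $g_1$, point $y.g_1$ to $\pi_{i-1}[1]$ when $i-1\ge1$, and into $B_0$ otherwise. There is no conflict, since $g_1\ne f$.

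Foreign keys left unassigned in stage $\sigma$ point into $B_\sigma$.

Heights decrease along the recursion. So each stage has at most $N$ records, for a constant $N$ independent of the sequence, and every tag has $i\ge2-\ell$. A key in stage $\sigma$ points to a stage in $(\sigma-\ell,\sigma]$. Every record has the required children, so the database is $N\ell$-typical.

*Claim: for $Z=\{z\}$, a record $x$ with tag $(P,i)$ is $P$-clear at time $i+\ell$.*

Induct lexicographically on $(i,\mathrm{ht}(x))$. The record $x$ is not $P$-deletable. Consider its children.

- A child that $x$ received from rule 1 has tag $(P,i-1)$, and is $P$-clear by induction.
- A child that $x$ received from rule 2 lies in ${\downarrow}z$ or in the cone of a $P'$-movable record with tag $(P',i-1)$. By induction that record is $P'$-clear at time $i-1+\ell$. Either way, the child's cone lies in $C_{i+\ell}$.
- Any other child arises only when $x=\pi_i[a]$. It is $\pi_i[a-1]$, or a record attached through $g_1$ in rule 2. It has tag $(P,i)$ and smaller height, so it is $P$-clear by induction.

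This proves the claim. Consequently $\pi_r[0]\in C_{r+\ell+1}$ for every $W_r$-witness $\pi$.

*Part 1.* Take $W_i=\emptyset$ for $i\le0$, $W_i=\Phi^i(\emptyset)$ for $i>0$, and $r=k\ell$. Then $W_r=W_{\min}$. The empty set has no witnesses, so rule 2 never uses $B_0$. The claim therefore holds with $Z=\emptyset$.

*Part 2.* Take $W_i=W_{\max}$ for all $i$, and let $\pi$ be a witness for $R$. Replace each record $x$ of stage $\sigma$ by copies $(x,w)$ for $w\in\{1,\dots,b\}^\sigma$. Set $(x,w).f=(x.f,w')$, where $w'$ is the prefix of $w$ whose length is the stage of $x.f$.

Each $f$-child of $x$ has between 1 and $b^\ell$ copies that are $f$-children of $(x,w)$. So the new database is $N\ell b^\ell$-typical. It has at most $N\sum_{\sigma\le r}b^\sigma\le2Nb^r$ records, and $z$ has a single copy.

Every child of a copy of $x$ is a copy of a child of $x$. Every copy of a record in ${\downarrow}x$ lies in the cone of a copy of $x$. Hence the induction above applies to the copies, and all $b^r$ copies of $\pi_r[0]$ lie in $C_{r+\ell+1}(\{z\})$. ∎

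### A.2 Classification Theorems

**Proof of Theorem 5.2.** Let $p$ be the number of foreign keys, and set $d_0=\max\{p+1,(N\ell2^\ell)^2\}$. We take $c$ large enough for the constructions below to fit in $n$ records.

*Upper bounds.* Let $D,D'$ be admissible and within distance $t$, with $Q(D)\ge Q(D')$. Lemma 6.2 gives $Q(D)-Q(D')\le|C_t(Z)\cap R|$ for some $|Z|\le t$.

The record graph has degree at most $p(d+1)\le d^2-1$, so a ball of radius $u$ has at most $d^{2u}$ records. Every record of $C_0$ is within distance $\ell$ of $Z$.

If $R$ is stable, Lemma 6.4 gives $\omega(t)\le t\,d^{2\ell(k\ell+2)}$. Since $\mathbb E\,T\le2/\epsilon$, Lemma 3.3 gives $\mathrm{err}=O(1/\epsilon)$.

If $R$ is cascading, Lemma 6.4 gives $\omega(t)\le t\,d^{4\ell t+2\ell}\le d^{7\ell t}$. Also $\omega(t)\le n$. With $\gamma=\epsilon/(28\ell\ln d)\le1$,
$$\omega(t)\le n^{1-\gamma}d^{7\ell\gamma t}=n^{1-\gamma}e^{\epsilon t/4}.$$
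Since $\mathbb E\,e^{\epsilon T/4}=1+e^{-\epsilon/4}\le2$, Lemma 3.3 gives $\mathrm{err}\le12n^{1-\gamma}$.

In every case, answering 0 gives $\mathrm{err}\le n$.

*Lower bounds.* Suppose $D^+$ is admissible, and set all flags outside $C_r(Z)$ to 0. Since $n\le m$, Lemmas 6.3 and 3.2 give
$$\mathrm{err}\ge\tfrac29\,|C_r(Z)\cap R|\;e^{-\epsilon k(|Z|+4r+2)}.\tag{1}$$

*Case stable.* Let $D$ consist of $\lceil1/\epsilon\rceil$ blocks, let $Z$ be their entities, and take $r=0$. Then (1) gives $\Omega(1/\epsilon)$.

*Case exposed.* Let $D$ consist of $\Omega(n)$ disjoint copies of the database in Lemma 6.5(1). Take $Z=\emptyset$ and $r=k\ell+\ell+1$. Then (1) gives $\Omega(n)$.

*Case cascading.* Let $b=\lfloor(d/(N\ell))^{1/\ell}\rfloor$. The choice of $d_0$ gives $b\ge\max\{2,d^{1/(2\ell)}\}$. Let $r$ be the largest integer with $2Nb^r+2\ell\le n$. Then $b^r=\Omega(n)$ and $r\le2\ell\ln n/\ln d$. Apply (1) to the database of Lemma 6.5(2), with $r+\ell+1$ rounds. This gives
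$$\mathrm{err}=\Omega(b^re^{-4k\epsilon r})=\Omega\big(n^{1-8k\ell\epsilon/\ln d}\big).\qquad∎$$

**Proof of Corollary 5.3.** Call a relation *clean* if neither it nor any relation that transitively refers to it is deletable. If $(R,P)\in W_{\max}$, then $R$ is not deletable, and every relation with a key into $R$ occurs in some pair of $W_{\max}$. By induction on height, $R$ is clean. A second induction on height shows that a clean $R$ has $(R,P)\in W_{\min}$ for every $P$. So $W_{\max}=W_{\min}$. ∎

**Proof of Corollary 5.4.** Take Customer and Account as in Section 4, with link relations $L_1,\dots,L_k$. Policy $P_i$ labels $L_i$ as $\mathsf{PUB}$ and the other link relations as $\mathsf{DEL}$.

In any fixed point, the only pair involving $L_j$ is $(L_j,P_j)$, and it is present exactly when $P_j$ is in the family. So (Account, $P_i$) lies in a fixed point exactly when, for all $j\ne i$, $P_j$ is in the family and (Account, $P_j$) lies in that fixed point.

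For a proper subfamily no Account pair qualifies, so Account is stable. For the whole family, $W_{\max}$ contains all Account pairs and $W_{\min}$ contains none. Account is movable, so it is cascading. ∎

### A.3 Case Study Theorems

**Proof of Proposition 7.1.** Give each transfer a nonnegative weight. Let $V(D)$ be the maximum total weight subject to two constraints:

- the weight entering each account is at most its flag;
- the weight in each customer's cone is at most $2d^2$.

Consider a scrub of $e$ under $P_T$ or $P_{TM}$. Surviving transfers have both endpoints outside ${\downarrow}e$, so their endpoints keep their flags and owners. The new program is therefore the old one with the weights in ${\downarrow}e$ fixed to 0. Hence $V$ changes by at most $2d^2$, and $V(D)+\mathrm{Lap}(2d^2/\epsilon)$ is $\epsilon$-DP.

Always $V\le Q$. In a $d$-typical database each customer's cone has at most $2d^2$ transfers. Putting each account's flag on one incoming transfer is then feasible, so $V=Q$. For $P_M$, use messages instead. ∎

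**Proof of Theorem 7.2.**

*Lower bound.* Let $L=\lceil\log_dm\rceil+\lceil1/\epsilon\rceil-1$. Create layers of accounts $X_0,\dots,X_L$ with $|X_j|=\min\{d^j,m\}$. There are $K\ge m/\epsilon$ accounts in total. Give each account its own customer, and add one spare customer with no accounts.

Let kind $j$ mean transfers for odd $j$ and messages for even $j$. For $j\ge1$, assign each account of $X_j$ a partner in $X_{j-1}$, using each partner between 1 and $d$ times. Join each account to its partner by two links of kind $j$, one in each direction. Add a self-link of kind 0 at $X_0$, and one of kind $L+1$ at each account of $X_L$. The result is $d$-typical for every assignment of flags.

Let $c_0$ be the owner of $X_0$. For $j=1,\dots,L$, take two steps under the policy that deletes kind $j$.

1. Scrub $c_{j-1}$, whose accounts are exactly $X_{j-1}$. This deletes all links between $X_{j-1}$ and $X_j$. Set the flags of $X_{j-1}$ to 0 and return these accounts to their original customers, using the spare customer when $j=1$.
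2. Add a new customer $c_j$, give it $X_j$, and set those flags to 0. No account of $X_j$ has a link of kind $j$ left, so this is the reverse of a scrub of $c_j$.

No customer ever holds more than $m$ accounts. The final database does not depend on the initial flags. So Lemma 3.2 applies with $s=2L\le2\log_dm+2/\epsilon+2$, which proves part 1.

*Upper bound.* Consider any path from a $d$-typical database $D$. Accounts are never created or deleted, and links are never rewritten. Call an account *direct* if its first touch is in a forward step, and *indirect* if it is in a backward step. Untouched accounts keep their original owners, so each step adds at most $d$ direct accounts.

Let $x$ be indirect, first touched at step $s$ under the policy that deletes kind $\kappa$. Just before step $s$, it has no link of kind $\kappa$. So each such link of $x$ in $D$ was deleted in an earlier forward step, and that step touched the link's other endpoint. Choose one incoming link of kind $\kappa$ in $D$ and call its source the *sponsor* of $x$. Sponsors have three properties.

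- Any account sponsors at most $2d$ accounts.
- An indirect account sponsors at most $d$ accounts. Its neighbors through its own kind $\kappa$ were all touched before it, so it can sponsor only through the other kind.
- An indirect sponsor of $x$ was first touched by step $s-2$. Its first touch is a backward step, which precedes the forward step that deleted the link.

Let $A(s)$ count the accounts touched in the first $s$ steps, and let $B(s)$ count the indirect ones. Then $B(s)\le2d^2s+d\,B(s-2)$, with $B(s)=0$ for $s\le0$. Unrolling and using $d\ge2$,
$$B(s)\le2d^{2+s/2}\sum_{u\ge1}u\,2^{-u/2}\le17d^{2+s/2},\qquad A(s)\le ds+B(s)\le18d^{2+s/2}.$$
Each step also touches at most $m$ accounts. Use the exponential bound up to the last $u\le s$ with $d^{u/2}\le m$, and the bound $m$ for each later step. This gives
$$A(s)\le18d^2\sum_{u=1}^{s}\min\{d^{u/2},m\}.$$

If two $d$-typical databases are within distance $t$, every account whose flag differs is touched within $\lceil t/2\rceil$ steps of one end of the path. Also $\Pr[\lceil T/2\rceil\ge u]=e^{\epsilon/2-\epsilon u}$ for $u\ge1$. Therefore
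$$\mathbb E\,\omega(T)\le36d^2e^{\epsilon/2}\sum_{u\ge1}\min\{d^{u/2},m\}\,e^{-\epsilon u}.\tag{2}$$
The number of accounts is constant on each component, so Lemma 3.3 applies.

*Case $\epsilon>\frac12\ln d$.* The sum in (2) is at most $\sum_u(\sqrt d\,e^{-\epsilon})^u$, which is finite and independent of $m$. This proves part 3.

*Case $\epsilon\le\frac\theta2\ln d$.* Put $\mu=m^{1-2\epsilon/\ln d}\ge1$. The terms with $d^{u/2}\le m$ are each at most $\mu$ and grow with ratio at least $d^{(1-\theta)/2}>1$. They sum to $O(\mu)$. The remaining terms have $u>2\log_dm$ and sum to at most $\mu/(1-e^{-\epsilon})\le\mu(1+1/\epsilon)$. Since $\epsilon\le\ln d$, we obtain $\mathrm{err}=O(\mu/\epsilon)$. Part 1 gives the matching lower bound, which proves part 2. ∎
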